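# THE EXACT EXPONENT OF MODEL EXPLOITATION IN SUPPORT-PENALIZED PLANNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An offline world model is fitted under one policy and used to plan another. A common protection is to shift rewards by $\lambda$ times the behavior log-likelihood of each action. Existing distributional error bounds for such models assume uniform accuracy, Lipschitz return distributions and an action gap, none of which the training loss controls. We determine what the training loss alone guarantees. Let returns lie in $[0,1]$, let the planner use a soft maximum at temperature $\lambda$, and let $\alpha\in(0,1)$ solve

$$1/\lambda=1/\alpha-\alpha-2\log\alpha .$$

In every partially observable environment, an event of behavior probability $\delta$ has probability $O(\delta^\alpha)$ under the planner. If the model has squared Hellinger error $\delta$ on behavior trajectories, then the predicted, deployed and optimal return laws agree to within $\delta^{\min(\alpha,1/2)}$, up to logarithms. These bounds do not depend on the horizon or on the number of states, actions or observations, and both exponents are optimal. As a consequence, KL-regularized offline learning with a model class $\mathcal M$ and no coverage assumption has minimax sample complexity $\widetilde\Theta(\varepsilon^{-1/\alpha}\log|\mathcal M|)$. Root-$N$ estimation of the optimal return law has a sharp threshold at $\lambda=1/(3/2+\log 4)$.

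## 1 INTRODUCTION

A planner searches for high predicted returns, so it is drawn to the places where its model is too optimistic. *Offline Distributional World Model Value Iteration* (ODWVI; Anonymous, 2027) counters this by shifting return distributions left in proportion to $-\log\pi_\beta(a\mid\hat b)$, where $\pi_\beta$ is the behavior policy. Its error bound requires the model to be accurate at every belief and action. Offline data cannot supply this, and the shift plays no role in that bound. Its authors accordingly treat behavior likelihood as a heuristic.

What offline training does control is the average prediction error on behavior trajectories. This leads to our question: *By how much can a support-penalized planner amplify the training error of an arbitrary world model?*

We find the exact exponent of this amplification. Our contributions are:

- We prove an exploitation inequality with exponent $\alpha$ (Theorem 1). From it we derive horizon-free bounds on return distributions without Markov, Lipschitz, coverage or action-gap assumptions (Theorem 2).
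- We show that maximum likelihood followed by soft planning attains the minimax exponent for offline learning (Theorems 3 and 4). The best previous sample-complexity exponents were $1+6/\lambda$ from above and $1+\kappa/\lambda$, for a small constant $\kappa$, from below (Liu, 2026a).
- We give the exact exponent for the greedy left shift. We also show that no planner with the same value guarantee at every history improves $\alpha$ by more than a factor of four (Propositions 1 and 2).

## 2 RELATED WORK

**DistRL** Distributional Bellman operators are treated by Bellemare et al. (2023) and extended to beliefs by Preuett et al. (2026). Greedy operators are discontinuous at ties, which is why Anonymous (2027) assumes an action gap. Jhaveri et al. (2025) use entropy regularization to obtain convergent distributional iterations. We study the sensitivity of the resulting return law to the model.

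**Offline RL** Behavior regularization and the soft Bellman recursion are standard (Ziebart, 2010; Levine, 2018; Wu et al., 2019). Zhao et al. (2024) prove fast rates for KL-regularized contextual bandits, and Huang et al. (2025) show that KL regularization is a weak form of pessimism. Liu (2026b) treats tabular MDPs with a generative model.

The closest work is Liu (2026a), which shows that stochastic transitions make the offline exponent depend on the ratio $B$ of return range to temperature. It obtains the exponents $1+6B$ and $1+\kappa B$ and leaves matching them open. We identify the worst-case exponent over horizons as $1/\alpha$. Our bounds also cover arbitrary history-dependent models and entire return laws.

**World Models** The classical simulation lemma uses uniform one-step errors (Kearns & Singh, 2002). Bhamidipaty et al. (2026) show that imperfect models are exploitable on large policy sets. You et al. (2026) show that data-averaged prediction error need not control planning error. We measure error by trajectory Hellinger distance, as Foster et al. (2024) do for imitation.

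**Martingale Methods** The link between bounded mean oscillation and reverse Hölder inequalities is classical (Kazamaki, 1994). Ankirchner et al. (2007) use it to differentiate quadratic backward stochastic equations. We use the Bellman-function method for sharp inequalities (Burkholder, 1984; Vasyunin, 2004), together with arguments of Fefferman and Garsia (Garsia, 1973).

## 3 SETTING

### 3.1 Partially Observable Decision Process

Fix a horizon $H$, a finite action set and a finite set of outcomes. An outcome contains an observation and a reward. A history is $h=(a_1,y_1,\dots,a_t,y_t)$, and a trajectory $\omega$ is a history of length $H$. An *environment* is any kernel $P(y\mid h,a)$. Every POMDP induces one, whatever its hidden state space.

The return is a fixed function $G(\omega)\in[0,1]$. A history-dependent policy $\pi$ induces the law $P^\pi(\omega)=\pi(\omega)p(\omega)$, where $\pi(\omega)$ and $p(\omega)$ are the products of action and outcome probabilities. Appendix A.1 treats discounting.

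We write $\mathrm{Hel}^2(\mu,\nu)=\frac12\sum(\sqrt\mu-\sqrt\nu)^2$ and $\mathrm{TV}(\mu,\nu)=\frac12\sum|\mu-\nu|$. The Wasserstein distance $W_1$ between two return laws is at most the total variation distance between the trajectory laws.

### 3.2 Offline World Models

A world model $\hat P$ is another environment. For example, it may predict outcomes from a recurrent latent state, which need not be a sufficient statistic. We assume only the following.

**Assumption 1** (Training error). *For some $\delta\in(0,1]$, $\ \mathrm{Hel}^2(P^{\pi_\beta},\hat P^{\pi_\beta})\le\delta$.*

This holds whenever the expected excess log-loss of $\hat P$ on a behavior trajectory is at most $2\delta$. The policy $\pi_\beta$ may itself be learned. If the data come from a policy $\pi_D$, it suffices that $\mathrm{Hel}^2(P^{\pi_D},\hat P^{\pi_\beta})\le\delta/2$, by (8) below.

### 3.3 The Soft Left-Shift Planner

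Fix $\lambda>0$ and put $B=1/\lambda$. The planner subtracts the shift $-\lambda\log\pi_\beta(a\mid h)$ from each action value and takes a soft maximum at temperature $\lambda$. In terms of the scaled value $U=V/\lambda\in[0,B]$,

$$U(\omega)=BG(\omega),\qquad U(h,a)=\sum_yP(y\mid h,a)\,U(hay),\qquad U(h)=\log\sum_a\pi_\beta(a\mid h)e^{U(h,a)}.\tag{1}$$

Its policy is

$$\pi^*(a\mid h)=\pi_\beta(a\mid h)\,e^{U(h,a)-U(h)}.\tag{2}$$

This policy maximizes $J_\lambda(\pi)=\mathbb E_{P^\pi}G-\lambda\,\mathrm{KL}(P^\pi\|P^{\pi_\beta})$. Throughout, "optimal" refers to this objective, and $\mathrm{Reg}(\pi)=J_\lambda(\pi^*)-J_\lambda(\pi)$.

Let $\hat\pi$ be the policy obtained by running (1) and (2) in $\hat P$. We compare three laws of $G$:

- the *predicted* law $\hat\eta$, under $\hat P^{\hat\pi}$;
- the *deployed* law $\eta^{\hat\pi}$, under $P^{\hat\pi}$;
- the *optimal* law $\eta^*$, under $P^{\pi^*}$.

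## 4 DISTRIBUTIONAL PLANNING UNDER TRAINING ERROR

Define $\alpha\in(0,1)$ and $\bar\alpha$ by

$$B=\frac1\alpha-\alpha-2\log\alpha,\qquad \bar\alpha=\min(\alpha,1/2).\tag{3}$$

The right side of the first equation decreases from $\infty$ to $0$, so the root is unique. It satisfies $1+B/4\le1/\alpha\le1+B$.

The letter $C$ denotes constants that depend only on $\lambda$ and are bounded by a fixed polynomial in $\lambda+1/\lambda$. The constants $c>0$ and those in $O(\cdot)$ depend only on $\lambda$.

### 4.1 Exploitation Inequality

**Theorem 1.** *Exploitation Inequality. For every environment $P$, behavior policy $\pi_\beta$, return $G$ and set $E$ of trajectories,*

$$P^{\pi^*}(E)\le C\,P^{\pi_\beta}(E)^{\alpha}.\tag{4}$$

With deterministic dynamics, the log-ratios in (2) telescope, and $P^{\pi^*}\le e^BP^{\pi_\beta}$. With stochastic dynamics, an unlucky outcome lowers $U$. The planner is then willing to pay the penalty again, whatever it has already paid. The exponent $\alpha$ measures how far this can be repeated.

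### 4.2 Simulation Lemma

**Lemma 1.** *Training-Error Simulation Lemma. Under Assumption 1,*

$$W_1(\hat\eta,\eta^{\hat\pi})\le\mathrm{TV}(\hat P^{\hat\pi},P^{\hat\pi})\le C\,\delta^{\bar\alpha}\log(e/\delta).$$

### 4.3 Error Bounds

Model error also changes which policy is chosen, possibly at every step. These changes do not accumulate with the horizon.

**Theorem 2.** *Optimal Return Law Error Bound. Under Assumption 1,*

$$\mathrm{Hel}^2(\hat P^{\hat\pi},P^{\pi^*})\le C\delta^\alpha,\qquad \mathrm{TV}(\hat P^{\hat\pi},P^{\pi^*})\le C\delta^{\bar\alpha}\log^3(e/\delta).$$

*Hence any two of $\hat\eta$, $\eta^{\hat\pi}$ and $\eta^*$ are within $C\delta^{\bar\alpha}\log^3(e/\delta)$ in $W_1$. If $\alpha>1/2$, they are within $O(\sqrt\delta)$.*

The proof follows the planner along Bayesian mixtures of $P$ and $\hat P$. These mixtures are history-dependent even when both endpoints are Markov, so the proof needs Theorem 1 in full generality.

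## 5 OTHER SUPPORT-CONSTRAINED PLANNERS

### 5.1 The Greedy Left Shift

The idealized left-shift operator of ODWVI uses a hard maximum. In our notation,

$$V^g(h)=\max_a\{V^g(h,a)+\lambda\log\pi_\beta(a\mid h)\},$$

with terminal value $G$ and expectation over outcomes. Let $\pi^g$ be a deterministic maximizing policy. Its exponent is determined by a floor on the shifted values.

**Proposition 1.** *Greedy Left-Shift Exponent.*

*(a) Let $v_{\min}\le0$, and suppose all values $V^g$ are at least $v_{\min}$. Then, for every $E$,*

$$P^{\pi^g}(E)\le9\,P^{\pi_\beta}(E)^{\alpha_g},\qquad \alpha_g=\frac{\lambda}{\lambda+1-v_{\min}}.$$

*No larger exponent holds uniformly in $H$.*

*(b) Without a floor there is no horizon-free guarantee. For every shift $f(\pi_\beta(a\mid h))$, there are $P$ and $\hat P$ with $\delta=2^{-H}$ on which the greedy planner has predicted return $1$ and deployed return $0$.*

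### 5.2 A Limit for All Planners

The soft planner has expected return at least $\lambda U(h)$ from every history $h$. This guarantee alone forces polynomial amplification when $\lambda$ is small.

**Proposition 2.** *Limit on Improvement. Suppose a planning rule always returns a policy $\pi$ with $\mathbb E_{P^\pi}[G\mid h]\ge\lambda U(h)$ at every history. If it satisfies (4) with exponent $\alpha'$ and a constant independent of the problem, then*

$$\alpha'\le\frac{4\lambda}{1+2\lambda}\le4\alpha .$$

## 6 OFFLINE SOFT LEFT-SHIFT VALUE ITERATION

Algorithm 1 uses no uncertainty bonus. Its one safeguard limits the penalty paid on trajectories where the model is wrong.

> **Algorithm 1** Offline soft left-shift value iteration
>
> **Require:** $N$ independent trajectories from $P^{\pi_\beta}$, the policy $\pi_\beta$, a finite class $\mathcal M$, weight $\lambda$, failure probability $\zeta\in(0,1)$
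>
> 1. Fit $\hat P\in\mathcal M$ by maximum likelihood.
> 2. Set $\delta=\min\{1,\log(|\mathcal M|/\zeta)/N\}$ and $\Lambda=\log(e/\delta)$.
> 3. Compute $\hat\pi$ and $\hat\eta$ by backward recursion in $\hat P$.
> 4. Let $\hat\pi_\Lambda$ follow $\hat\pi$ until the running sum of $\log(\hat\pi/\pi_\beta)$ first leaves $(-\Lambda,\Lambda)$, and follow $\pi_\beta$ afterwards.
>
> **return** $\hat\eta$ and $\hat\pi_\Lambda$

**Theorem 3.** *Offline Learning Bound. Under Assumption 1, with $\Lambda=\log(e/\delta)$,*

$$\mathrm{Reg}(\hat\pi_\Lambda)\le C\delta^\alpha\log(e/\delta).$$

*If $P\in\mathcal M$, then with probability at least $1-\zeta$, Assumption 1 holds for the $\hat P$ and $\delta$ of Algorithm 1.*

## 7 LOWER BOUNDS AND DISCUSSION

### 7.1 The Retry Chain

The worst case is a simple, fully observed problem. Fix $u\in(0,B)$, $\ell\in(0,B-u)$ and a number of stages $n$. At each stage the agent may quit, with return $0$, or try. A try succeeds with probability $r$ and gives return $1$. Otherwise the next stage begins. Set

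$$r=\frac{\ell}{B-u},\qquad \pi_\beta(\text{try})=\frac{e^u-1}{e^{u+\ell}-1}.\tag{5}$$

Let $E$ be the event of $n$ failed tries. It leads to a *terminal problem* of scaled value $u$. Episodes that end early are padded with deterministic steps.

### 7.2 Optimality of the Exponents

**Theorem 4.** *Matching Lower Bounds. Fix $\lambda>0$ and $\delta\in(0,1]$. All environments below are two-action MDPs.*

*(a) Some environment of horizon $O(\log^2(e/\delta))$ has an event $E$ with $P^{\pi_\beta}(E)\le\delta$ and $P^{\pi^*}(E)\ge c\delta^\alpha$.*

*(b) Some $P$ and $\hat P$ satisfying Assumption 1 have $\hat\pi=\pi^*$ and $W_1(\hat\eta,\eta^*)\ge c\delta^{\bar\alpha}$.*

*(c) For $1\le d\le N$, there is a class of $2^d$ environments on which every learner given $N$ behavior trajectories has worst-case expected regret at least $c(d/N)^\alpha$.*

*(d) For every $N$, there is a class of two environments on which every estimator of $\eta^*$ has worst-case expected $W_1$ error at least $cN^{-\bar\alpha}$.*

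Theorems 3 and 4 give the minimax sample complexity $\widetilde\Theta(\varepsilon^{-1/\alpha}\log|\mathcal M|)$ for regret $\varepsilon$. Setting $\alpha=1/2$ in (3) gives

$$\lambda_c=\frac1{3/2+\log4}\approx0.346 .$$

The optimal return law can be estimated at rate $N^{-1/2}$, uniformly in the horizon, if $\lambda>\lambda_c$. It cannot if $\lambda<\lambda_c$.

Table 1: Exponents of $1/\varepsilon$ in the sample complexity.

| $\lambda$ | $\alpha$ | Regret: $1/\alpha$ | Return law: $1/\bar\alpha$ | Earlier upper exponent: $1+6B$ |
|---|---|---|---|---|
| 1 | 0.780 | 1.28 | 2 | 7 |
| $\lambda_c$ | 0.500 | 2 | 2 | 18.3 |
| 0.1 | 0.155 | 6.43 | 6.43 | 61 |
| 0.01 | 0.011 | 91.0 | 91.0 | 601 |

### 7.3 Discussion

Theorem 1 is sharp up to constants. The bounds on regret and return laws are sharp up to logarithms, whose exact powers we have not determined. The exponents are worst cases over horizons. At a fixed horizon the density ratio is at most $e^{BH}$, so the amplification becomes linear for sufficiently small $\delta$.

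We assume exact planning in the learned model and do not analyze neural critic training. We also assume that the data are generated by a policy. Filtering episodes by return, as in some ODWVI experiments, can violate this.

## 8 CONCLUSION

A behavior-likelihood shift with soft action selection turns the training error of any world model into a horizon-free guarantee on the whole return distribution. The conversion follows a power law with exponent given by (3), and no learning algorithm has a better worst-case exponent.

## AI USE AND REPRODUCIBILITY STATEMENT

This paper, including its proofs, was written by a language model. It reports no experiments. Table 1 evaluates (3).

## A ADDITIONAL THEORETICAL RESULTS

### A.1 Discounted Problems

Let $r_t\in[0,1]$, and let the planner maximize

$$\mathbb E\sum_{t\ge1}\gamma^{t-1}\Big[(1-\gamma)r_t-\lambda\log\frac{\pi(a_t\mid h_{t-1})}{\pi_\beta(a_t\mid h_{t-1})}\Big].$$

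Put $g_t=(1-\gamma)\gamma^{t-1}$, and let the subscript $1{:}t$ denote the law of the first $t$ steps.

**Corollary 1.** *Discounted Error Bound. If $\sum_tg_t\,\mathrm{Hel}^2(P^{\pi_\beta}_{1:t},\hat P^{\pi_\beta}_{1:t})\le\delta\le1$, then the predicted, deployed and optimal laws of $\sum_tg_tr_t$ are within $C\delta^{\bar\alpha}\log^3(e/\delta)$ in $W_1$, uniformly in $\gamma$.*

*Proof.* Add to each outcome an independent coin that ends the episode with probability $1-\gamma$. Let $G$ be the reward of the final step, or $0$ if the episode survives $H$ steps. Hellinger distance increases with prefix length, so this finite problem satisfies Assumption 1.

Recursion (1) is now discounted soft value iteration. Its policies therefore converge at every history to the discounted soft policies as $H\to\infty$. Passing to the limit in Lemma 1 and Theorem 2 bounds $\sum_tg_t\mathrm{TV}_t$, where $\mathrm{TV}_t$ compares the first $t$ steps of any two of the three processes.

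Let $f$ be 1-Lipschitz and $G_t=\sum_{j\le t}g_jr_j$. The difference $f(G_t)-f(G_{t-1})$ depends on the first $t$ steps and has absolute value at most $g_t$. So the two expectations of $f(G_\infty)$ differ by at most $2\sum_tg_t\mathrm{TV}_t$. ∎

### A.2 One-Sided Certificates

The exponent $\alpha$ concerns predicting the return law. Using the shifted law only as a lower bound is easier and needs just a truncation argument.

**Proposition 3.** *Left-Shift Certificate. Let $K=-\log\pi_\beta(\omega)$. Under Assumption 1, for every policy $\pi$ and $x\in[0,1]$,*

$$\sqrt{\hat P^\pi(G-\lambda K\ge x)}\le\sqrt{P^\pi(G\ge x)}+\sqrt{2\delta\,e^{(1-x)/\lambda}}.$$

*Proof.* On the event $\{G-\lambda K\ge x\}$ we have $G\ge x$ and $\pi(\omega)\le1\le e^{(1-x)/\lambda}\pi_\beta(\omega)$. Apply the $\ell^2$ triangle inequality on this event to $\sqrt{\pi\hat p}=\sqrt{\pi p}+\sqrt\pi(\sqrt{\hat p}-\sqrt p)$. ∎

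## B PROOFS

### B.1 Preliminaries

Discard actions of behavior probability zero. Let $x_0,\dots,x_T$, with $T=2H$, be the successive prefixes of a trajectory. Step $k$ is a *decision step* if it appends an action and a *chance step* otherwise. Write $\mathbb E_k$ for expectation given $x_k$, put $U_k=U(x_k)$, and let $\Delta$ denote increments. Define

$$S_k=\sum_{j\le k,\ j\text{ decision}}\Delta U_j .$$

Equations (1) and (2) give three facts.

**(F1)** $P^{\pi^*}(x_k)=e^{S_k}P^{\pi_\beta}(x_k)$ and $|\Delta S_k|\le B$. Thus $e^{S}$ is a martingale under $\pi_\beta$, and $e^{-S}$ is a martingale under $\pi^*$.

**(F2)** Under any policy in $P$, $\Delta U_k$ has conditional mean zero at chance steps. Hence $\mathbb E_k[S_T-S_k]=\mathbb E_k[U_T]-U_k$.

**(F3)** Under $\pi^*$, at decision steps, $\mathbb E_{k-1}e^{-U_k}=e^{-U_{k-1}}$. By Jensen's inequality and (F2), both $U$ and $e^{-U}$ are submartingales under $\pi^*$.

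Taking $k=0$ in (F2) and using (F1) gives $J_\lambda(\pi)=\lambda U_0-\lambda\mathrm{KL}(P^\pi\|P^{\pi^*})$. Therefore

$$\mathrm{Reg}(\pi)=\lambda\,\mathrm{KL}(P^\pi\|P^{\pi^*}).\tag{6}$$

We use three known inequalities. First, let $M$ be a real martingale, let $v$ be predictable with $|v_k|\le1$, and let $1<q\le2$. Then (Burkholder, 1984; 1988)

$$\Big\|\sum_kv_k\Delta M_k\Big\|_q\le\frac{\|M_T\|_q}{q-1},\qquad \Big\|\Big(\sum_k(\Delta M_k)^2\Big)^{1/2}\Big\|_q\le\frac{\|M_T\|_q}{q-1}.\tag{7}$$

Second, for policies $\pi,\pi'$ and environments $P,Q$ (Bar-Yossef et al., 2004),

$$\max\big\{\mathrm{Hel}^2(P^\pi,P^{\pi'}),\ \mathrm{Hel}^2(P^{\pi'},Q^{\pi'})\big\}\le2\,\mathrm{Hel}^2(P^\pi,Q^{\pi'}).\tag{8}$$

To check this, let $p$ and $p'$ be the outcome products of $P$ and $Q$. Both $(p+p')\sqrt{\pi\pi'}$ and $(\pi+\pi')\sqrt{pp'}$ are at least $2\sqrt{\pi p\,\pi'p'}$. Now sum over trajectories.

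Third, if $\mu\le e^L\nu$ for probability laws $\mu$ and $\nu$, then (Birgé & Massart, 1998)

$$\mathrm{KL}(\mu\|\nu)\le2(2+L)\,\mathrm{Hel}^2(\mu,\nu).\tag{9}$$

### B.2 Proof of Theorem 1

Put $\theta=\alpha/(1-\alpha)$ and $u_*=-2\log\alpha$. By (3),

$$B-u_*=\frac1\alpha-\alpha=\frac{2\theta+1}{\theta(\theta+1)},\qquad \frac1{B-u_*}+\frac1{e^{u_*}-1}=\frac{\alpha+\alpha^2}{1-\alpha^2}=\theta.\tag{10}$$

Also

$$\theta B=1+\alpha+\frac{2\alpha\log(1/\alpha)}{1-\alpha}\in[1,4],$$

because $\alpha\log(1/\alpha)\le1-\alpha$. This gives the bounds on $1/\alpha=1+1/\theta$ stated after (3).

**Step 1: a function that is concave in two coordinates.** Define

$$\varphi(u)=\begin{cases}e^{-\theta u}(1-e^{-u}),&0\le u\le u_*,\\[2pt] \varphi(u_*)\dfrac{B-u}{B-u_*},&u_*\le u\le B,\end{cases}\qquad \psi(z)=z^{-\theta}\varphi(-\log z).$$

The one-sided logarithmic derivatives of $\varphi$ at $u_*$ are $-\theta+1/(e^{u_*}-1)$ and $-1/(B-u_*)$. They agree by (10), so $\varphi$ and $\psi$ are continuously differentiable.

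On $[0,u_*]$ we have $e^{-u}\ge\alpha^2=\theta^2/(1+\theta)^2$, and hence

$$\varphi''(u)=e^{-\theta u}\big(\theta^2-(1+\theta)^2e^{-u}\big)\le0 .$$

On $[u_*,B]$, $\varphi$ is linear. So $\varphi$ is concave on $[0,B]$.

On $[\alpha^2,1]$, $\psi(z)=1-z$. On $[e^{-B},\alpha^2]$, $\psi$ is a positive multiple of $z^{-\theta}(B+\log z)$, whose second derivative is

$$z^{-\theta-2}\big[\theta(\theta+1)(B+\log z)-(2\theta+1)\big].$$

This is nonpositive by (10), since $B+\log z\le B-u_*$. So $\psi$ is concave on $[e^{-B},1]$.

**Step 2: a supermartingale.** Work under $P^{\pi^*}$, and let $Y_k=e^{\theta S_k}\varphi(U_k)$. At a chance step $S$ is unchanged, so (F2) and concavity of $\varphi$ give $\mathbb E_{k-1}Y_k\le Y_{k-1}$. At a decision step $S-U$ is unchanged, so

$$Y_k=e^{\theta(S_{k-1}-U_{k-1})}\,\psi(e^{-U_k}).$$

Then (F3) and concavity of $\psi$ give the same inequality. Thus $Y$ is a nonnegative supermartingale.

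**Step 3: the endpoints.** Since $\varphi$ vanishes at $0$ and $B$, we must show that $S$ is unlikely to grow from near these values. Let $D_k=\mathbb E_k[S_T-S_k]$. By (F2), $D_k\le B-U_k$. By (F3) and the inequality $u\le(1+B)(1-e^{-u})$ on $[0,B]$,

$$\mathbb E_kU_T\le(1+B)(1-e^{-U_k})\le(1+B)U_k .$$

Concavity gives $\varphi(u)\ge\varphi_{\max}\min(u,B-u)/B$. Combining these bounds,

$$D_k\le(1+B)\min(U_k,B-U_k)\le B(1+B)\,\varphi(U_k)/\varphi_{\max}.$$

Let $b=\min(1,B)$ and $g(s)=s-1+e^{-s}$. Then $g\ge0$, and $g(s)\ge b^2/3$ for $s\ge b$. By (F1), $\mathbb E_k\,g(S_T-S_k)=D_k$. Markov's inequality gives

$$\Pr(S_T-S_k\ge b\mid x_k)\le C_0\,\varphi(U_k)/\varphi_{\max},\qquad C_0=3B(1+B)/b^2\ge1 .$$

**Step 4: the tail.** For $t>0$, let $\tau$ be the first $k$ with $S_k\ge t$. If $\tau\le T$, then $S_\tau<t+B$. So $S_T\ge t+2B$ implies both $\tau\le T$ and $S_T-S_\tau\ge b$. Step 3 and optional stopping yield

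$$\Pr(S_T\ge t+2B)\le\frac{C_0}{\varphi_{\max}}\mathbb E[\varphi(U_\tau);\tau\le T]\le\frac{C_0e^{-\theta t}Y_0}{\varphi_{\max}}\le C_0e^{-\theta t}.$$

Since $\theta B\le4$, we obtain $\Pr(S_T\ge t)\le e^8C_0e^{-\theta t}$ for all $t\ge0$. By (F1),

$$P^{\pi^*}(E)\le e^tP^{\pi_\beta}(E)+e^8C_0e^{-\theta t}.$$

If $P^{\pi_\beta}(E)=0$, let $t\to\infty$. Otherwise take $e^t=P^{\pi_\beta}(E)^{\alpha-1}$ and use $\theta(1-\alpha)=\alpha$. This proves (4) with constant $1+e^8C_0$. ∎

### B.3 Proof of Lemma 1

We first extend Theorem 1 from events to functions.

**Lemma 2.** *Transfer. In any environment, suppose $0\le f\le1$ and $\mathbb E_{P^{\pi_\beta}}f^2\le8\delta$, with $\delta\in(0,1]$. Then, under $P^{\pi^*}$,*

$$\mathbb Ef^2\le C\delta^\alpha,\qquad \mathbb Ef\le C\delta^{\bar\alpha}\log(e/\delta),\qquad \mathbb Ef^q\le\frac{C\delta^{q/2}}{2\alpha-q}\quad(1\le q<2\alpha).$$

*Proof.* By Theorem 1 and Chebyshev's inequality,

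$$\mathbb Ef^q\le C\int_0^1qx^{q-1}\min(1,\delta/x^2)^\alpha\,dx .$$

For $q=2$, the integral is at most $\delta^\alpha/(1-\alpha)$, and $1/(1-\alpha)\le1+4\lambda$. For $q=1$, it is at most $\sqrt\delta+\delta^{\bar\alpha}\int_{\sqrt\delta}^1dx/x$. For $q<2\alpha$, splitting at $\sqrt\delta$ bounds it by $\delta^{q/2}(1+q/(2\alpha-q))$. ∎

To prove Lemma 1, let $f=(1-p/\hat p)_+$ where $\hat p>0$, and $f=0$ elsewhere. Then $\mathrm{TV}(\hat P^{\hat\pi},P^{\hat\pi})=\mathbb E_{\hat P^{\hat\pi}}f$. Since $f\le2|1-\sqrt{p/\hat p}|$, Assumption 1 gives $\mathbb E_{\hat P^{\pi_\beta}}f^2\le8\delta$. Apply Lemma 2 in the environment $\hat P$. If $\alpha>1/2$, its third bound with $q=1$ gives $O(\sqrt\delta)$. ∎

### B.4 Proof of Theorem 2

All the laws involved are continuous in the kernels, and the claimed bounds are continuous in $\delta$. We may therefore assume that every entry of $P$ and $\hat P$ is positive.

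**Step 1: interpolation.** For $s\in[0,1]$, define

$$p_s=(1-s)p+s\hat p,\qquad P_s(y\mid h,a)=p_s(hay)/p_s(h).$$

This is an environment. Let $\pi_s$ be its soft policy and $\nu_s=P_s^{\pi_s}$. Then $\nu_0=P^{\pi^*}$ and $\nu_1=\hat P^{\hat\pi}$.

Fix $s\in(0,1)$. In what follows, $U$ refers to $P_s$, dots denote derivatives in $s$, and expectations and norms are under $\nu_s$.

Let $m_k=\partial_s\log p_s(x_k)$. It is unchanged at decision steps. At chance steps, $\Delta m_k=\partial_s\log P_s(y\mid h,a)$ has conditional mean zero. So $m$ is a martingale with $m_0=0$.

Differentiating (1) gives $\dot U_T=0$ and, at both kinds of step,

$$\dot U_{k-1}=\mathbb E_{k-1}\big[\dot U_k+\Delta m_k\,\Delta U_k\big].$$

Therefore

$$M_k=\dot U_k+\sum_{j\le k}\Delta m_j\Delta U_j$$

is a martingale. At decision steps, $\Delta M_k=\Delta\dot U_k=\partial_s\log\pi_s(a\mid h)$. The score of $\nu_s$ is thus

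$$\Xi_s:=\partial_s\log\nu_s(\omega)=m_T+\sum_{k\text{ decision}}\Delta M_k .\tag{11}$$

**Step 2: a horizon-free bound on the score.** We claim that, for $1<q\le2$,

$$\|\Xi_s\|_q\le\Big(1+\frac{4B}{(q-1)^2}\Big)\|m_T\|_q .\tag{12}$$

Let $\xi_k=\Delta U_k$ at chance steps and $\xi_k=0$ otherwise. We have $\mathbb E_{j-1}\xi_j^2\le\mathbb E_{j-1}[U_j^2-U_{j-1}^2]$. This is an equality at chance steps. At decision steps it holds because $U$ is a nonnegative submartingale. Summing over $j>k$ and using $\xi_k^2\le B^2$ gives

$$\mathbb E_k\sum_{j\ge k}\xi_j^2\le2B^2.\tag{13}$$

The rest of this step is the Fefferman–Garsia argument. Put

$$R_k=\Big(\sum_{j\le k}(\Delta m_j)^2\Big)^{1/2},\qquad A_k=\sum_{j\le k}|\Delta m_j\,\xi_j| .$$

With the convention $0/0=0$, we have $\sum_j(\Delta m_j)^2/R_j\le2\sum_j\Delta R_j=2R_T$. Writing $R_j=R_k+\sum_{k<i\le j}\Delta R_i$ and applying (13) at times $k$ and $i$ gives

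$$\mathbb E_k\sum_{j\ge k}R_j\xi_j^2\le2B^2\,\mathbb E_kR_T .$$

By Cauchy–Schwarz, these two bounds imply

$$\mathbb E_k[A_T-A_{k-1}]\le2B\,\mathbb E_kR_T .$$

Next, summation by parts gives

$$A_T^q\le q\sum_jA_j^{q-1}\Delta A_j=q\sum_k\big(A_k^{q-1}-A_{k-1}^{q-1}\big)(A_T-A_{k-1}).$$

Conditioning the $k$-th term on $x_k$ yields $\mathbb EA_T^q\le2qB\,\mathbb E[A_T^{q-1}R_T]$. By Hölder's inequality and (7),

$$\|M_T\|_q\le\|A_T\|_q\le4B\|R_T\|_q\le\frac{4B}{q-1}\|m_T\|_q .$$

The sum in (11) is a martingale transform of $M$, so (7) now gives (12).

**Step 3: transfer.** Let $\sigma=\min(s,1-s)$ and $f=\sigma|m_T|=\sigma|\hat p-p|/p_s$. Since $p_s\ge\sigma(p+\hat p)$, we have $f\le1$ and

$$\mathbb E_{P_s^{\pi_\beta}}f^2\le\sigma\sum_\omega\pi_\beta\frac{(\hat p-p)^2}{p+\hat p}\le4\sigma\delta .$$

So Lemma 2 applies in $P_s$, with $\sigma\delta$ in place of $\delta$.

**Step 4: integration.** Take $q=2$ in (12). The first bound of Lemma 2 gives $\|\Xi_s\|_2\le C\sigma^{\alpha/2-1}\delta^{\alpha/2}$. Hence

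$$\|\sqrt{\nu_1}-\sqrt{\nu_0}\|_{\ell^2}\le\frac12\int_0^1\|\Xi_s\|_2\,ds\le C\delta^{\alpha/2},$$

which is the Hellinger bound.

For total variation, let $\Lambda=\log(e/\delta)$ and $q=1+1/\Lambda$. Then $\delta^{1/q}\le e\delta$ and $\log(e/(\sigma\delta))\le\Lambda\log(e/\sigma)$. Since $f^q\le f$, the second bound of Lemma 2 gives

$$\|f\|_q\le C\delta^{\bar\alpha}\Lambda\,\sigma^{\bar\alpha/2}\log(e/\sigma).$$

By (12),

$$\mathrm{TV}(\nu_0,\nu_1)\le\frac12\int_0^1\|\Xi_s\|_q\,ds\le C\delta^{\bar\alpha}\Lambda^3\int_0^1\sigma^{\bar\alpha/2-1}\log(e/\sigma)\,ds\le C\delta^{\bar\alpha}\Lambda^3 .$$

If $\alpha>1/2$, fix $q\in(1,2\alpha)$ instead. The third bound of Lemma 2 gives $\|\Xi_s\|_q=O(\sqrt{\delta/\sigma})$, which integrates to $O(\sqrt\delta)$.

The statements about the three return laws follow from Lemma 1 and the triangle inequality. ∎

### B.5 Proof of Theorem 3

Let $\hat S$ be the running sum of $\log(\hat\pi/\pi_\beta)$. By (F1) in $\hat P$ and the maximal inequality for nonnegative martingales,

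$$\hat P^{\pi_\beta}\big(\max_k\hat S_k\ge\Lambda\big)\le\delta,\qquad \hat P^{\hat\pi}\big(\min_k\hat S_k\le-\Lambda\big)\le\delta .$$

Theorem 1 then shows that the switch has probability at most $C\delta^\alpha$ under $\hat P^{\hat\pi}$. This bounds the total variation distance between $\hat P^{\hat\pi}$ and $\hat P^{\hat\pi_\Lambda}$, and hence their squared Hellinger distance.

Write $\rho=P^{\hat\pi_\Lambda}$ and $\nu=P^{\pi^*}$. By (8), the triangle inequality and Theorem 2,

$$\mathrm{Hel}^2(\nu,\rho)\le2\,\mathrm{Hel}^2(\nu,\hat P^{\hat\pi_\Lambda})\le C\delta^\alpha .$$

It remains to pass to KL divergence. Let $L_k=\log(\rho(x_k)/\nu(x_k))$. Then $L_k=\tilde S_k-S_k$, where $\tilde S$ is $\hat S$ frozen at the switch. In particular, $|\tilde S_k|\le\Lambda+B$ and $|\Delta L_k|\le2B$.

Let $\tau$ be the first $k$ with $L_k\ge1$. Then

$$\mathrm{KL}(\rho\|\nu)=\mathbb E_\rho L_{\tau\wedge T}+\mathbb E_\rho[L_T-L_\tau;\ \tau\le T].$$

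The first term is the KL divergence between the stopped laws, whose log-ratio is at most $1+2B$. By (9) and data processing, it is at most $C\,\mathrm{Hel}^2(\rho,\nu)$.

For the second term, stopped prefixes with $\tau\le T$ satisfy $(\sqrt\rho-\sqrt\nu)^2\ge(1-e^{-1/2})^2\rho$. Hence $\rho(\tau\le T)\le13\,\mathrm{Hel}^2(\rho,\nu)$. Given such a prefix, (F2) shows that $L_T-L_\tau$ has conditional mean at most $2(\Lambda+B)+B$. So $\mathrm{KL}(\rho\|\nu)\le C\Lambda\delta^\alpha$, and (6) gives the regret bound.

Finally, suppose $Q\in\mathcal M$ has $\mathrm{Hel}^2(P^{\pi_\beta},Q^{\pi_\beta})>\delta$, which forces $\delta<1$. The square root of its likelihood ratio against $P$ on the sample has mean at most $(1-\delta)^N\le\zeta/|\mathcal M|$. By Markov's inequality and a union bound, with probability at least $1-\zeta$ no such $Q$ maximizes the likelihood. ∎

### B.6 Proof of Theorem 4

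In the retry chain, suppose the next stage has scaled value $u$. By (5), trying has scaled value $rB+(1-r)u=u+\ell$. The current stage then has scaled value

$$\log\big(1+\pi_\beta(\text{try})(e^{u+\ell}-1)\big)=u .$$

By induction, $\pi^*(\text{try})=e^\ell\pi_\beta(\text{try})$ at every stage. Therefore

$$P^{\pi_\beta}(E)=\big(\pi_\beta(\text{try})(1-r)\big)^n,\qquad P^{\pi^*}(E)=e^{n\ell}P^{\pi_\beta}(E).\tag{14}$$

**(a)** Take $u=u_*$, and let the terminal problem pay $\lambda u_*$. By Taylor expansion and (10),

$$\log\big(\pi_\beta(\text{try})(1-r)\big)=-\ell\Big(1+\frac1{e^{u_*}-1}+\frac1{B-u_*}\Big)+O(\ell^2)=-(1+\theta)\ell+O(\ell^2).$$

Let $t=t_0+\log(1/\delta)/(1+\theta)$, $n=\lceil t^2\rceil$ and $\ell=t/n$. Then $\ell\le1/t_0$ and $n\ell^2\le1$. By (14),

$$P^{\pi_\beta}(E)=e^{-(1+\theta)t+O(1)},\qquad P^{\pi^*}(E)=e^{-\theta t+O(1)}.$$

A sufficiently large constant $t_0$ proves (a).

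**(b)** Use the chain from (a), and put $v=\lambda u_*\in(0,1)$. Let the terminal problem pay $v$ in $\hat P$ and a Bernoulli$(v)$ reward in $P$. The two environments differ only on $E$, so Assumption 1 holds. They have the same action values, so $\hat\pi=\pi^*$. Integrating the difference of distribution functions gives

$$W_1(\hat\eta,\eta^*)=2v(1-v)P^{\pi^*}(E)\ge c\delta^\alpha .$$

If $\alpha>1/2$, use instead a single step whose reward, for either action, is Bernoulli$(1/2)$ in $P$ and Bernoulli$((1+\sqrt\delta)/2)$ in $\hat P$. Assumption 1 holds, and $W_1=\sqrt\delta/2$.

**(c)** Use the chain from (a) with $\delta=d/(2N)$. Fix $0\le u_-<u_*<u_+\le B$ with $e^{u_-}+e^{u_+}=2e^{u_*}$.

For $z\in\{0,1\}^d$, the terminal problem reveals a uniform context $i\in\{1,\dots,d\}$. It then offers two actions, each of behavior probability $1/2$. Action $z_i$ pays $\lambda u_+$ and the other pays $\lambda u_-$. The scaled value of this problem is $u_*$ for every $z$.

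Let $\nu_z$ be the optimal trajectory law before the terminal reward is revealed. Let $\rho$ be the corresponding law of a policy $\pi$. For fixed $\pi$, this law does not depend on $z$. By (6) and $\mathrm{KL}\ge2\,\mathrm{Hel}^2$,

$$\mathrm{Reg}(\pi)\ge\lambda\sum_{i=1}^d\sum_{a}\Big(\sqrt{\rho(E,i,a)}-\sqrt{\nu_z(E,i,a)}\Big)^2 .$$

The vector $\big(\sqrt{\nu_z(E,i,a)}\big)_a$ depends only on $z_i$. Its two possible values are at squared distance at least $c\delta^\alpha/d$.

Draw $z$ uniformly. With probability at least $1/2$, context $i$ is absent from the data. On that event $z_i$ is still uniform given the data, so the $i$-th term has conditional mean at least $c\delta^\alpha/(4d)$. Summing over $i$ proves (c).

**(d)** Use the pair from (b) with $\delta=1/(8N)$. The laws of the two datasets have Hellinger affinity at least $7/8$, so their total variation distance is below $1/2$. By the triangle inequality, the two expected errors of any estimator sum to at least half the $W_1$ distance between the two optimal laws. ∎

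### B.7 Proof of Proposition 1

**(a)** Put $D=(1-v_{\min})/\lambda$ and $Z_k=(1-V^g(x_k))/\lambda\in[0,D]$. Let $K_k$ be the accumulated surprisal $-\sum\log\pi_\beta(a\mid h)$.

Under $\pi^g$, the increment of $Z$ has conditional mean zero at chance steps. At decision steps, $\Delta Z_k=-\Delta K_k\le0$. Since $ze^{-z/D}$ increases on $[0,D]$, the process $Z_ke^{K_k/D}$ is a supermartingale. Also $\Delta K_k\le D$ and $\mathbb E_k[K_T-K_k]\le Z_k$.

For $t>0$, let $\tau$ be the first $k$ with $K_k\ge t$. Markov's inequality and optional stopping give

$$\Pr(K_T\ge t+2D)\le\mathbb E[Z_\tau/D;\ \tau\le T]\le e^{-t/D}.$$

On the support of $P^{\pi^g}$ we have $P^{\pi^g}=e^{K_T}P^{\pi_\beta}$. Hence, for all $t\ge0$,

$$P^{\pi^g}(E)\le e^tP^{\pi_\beta}(E)+e^{2-t/D}.$$

Taking $e^t=P^{\pi_\beta}(E)^{-D/(1+D)}$ proves the bound, since $\alpha_g=1/(1+D)$.

For sharpness, use a retry chain with $\pi_\beta(\text{try})=e^{-\ell}$, $r=\ell/D$ and terminal return $0$. Always trying gives the stage recursion $Z_j=\ell+(1-r)Z_{j+1}$, so $Z_j\le D$ and the floor holds. Quitting has value $\lambda\log(1-e^{-\ell})$, which is below $v_{\min}$ for small $\ell$. So $\pi^g$ always tries, and

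$$P^{\pi^g}(E)=(1-r)^n,\qquad P^{\pi_\beta}(E)=e^{-n\ell}(1-r)^n.$$

The ratio of their logarithms tends to $\alpha_g$ as $\ell\to0$. Letting $n\to\infty$ rules out every larger exponent.

**(b)** Let $\pi_\beta$ be uniform on two actions, so that the shift is constant. Let $\hat P$ pay $1$ at the end of one action sequence and $0$ otherwise. Let $P$ always pay $0$. The squared Hellinger error is $2^{-H}$, and the greedy planner plays that sequence. ∎

### B.8 Proof of Proposition 2

Use the retry chain (5) with $u=B/2$ and terminal return $1/2$, so that $r=2\lambda\ell$. For $0\le j<n$, let $t_j$ be the planner's probability of trying after $j$ failures. Let $J_j$ be its expected return from that point. Then $J_n=1/2$, $J_j\ge1/2$ and

$$J_j=t_j\big(r+(1-r)J_{j+1}\big).$$

It follows that

$$P^\pi(E)=\prod_{j<n}t_j(1-r)=\frac{J_0}{J_n}\prod_{j<n}\frac{(1-r)J_{j+1}}{r+(1-r)J_{j+1}}\ge\Big(\frac{1-r}{1+r}\Big)^n .$$

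By (14) and $\pi_\beta(\text{try})\le e^{-\ell}$, we have $P^{\pi_\beta}(E)\le(e^{-\ell}(1-r))^n$. Letting $n\to\infty$ in the assumed inequality gives

$$\alpha'\le\frac{\log\frac{1+r}{1-r}}{\ell-\log(1-r)} .$$

As $\ell\to0$, the right side tends to $4\lambda/(1+2\lambda)$. This is at most $4\alpha$, because $\alpha\ge\lambda/(1+\lambda)$. ∎
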